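# Optimization Problems with Bounded Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malmström's class Max Φ guarantees a fully polynomial-time approximation scheme (FPTAS) by requiring that a comparison between two bundles of items persists when the same items are added to both. We study what remains if this is required only for bundles of at most $k$ items. For fixed $k$, the resulting 0-1 problems on $n$ items can be approximated with error $\varepsilon$ in $C(\varepsilon)\,n^{O(\varepsilon^{-1/k})}$ steps. The exponent is optimal up to a constant factor for $k=1$, and up to a factor $O(\log(1/\varepsilon))$ for $k\ge2$. The lower bound is unconditional if the constraint is a black box, and it holds for one explicit problem under the Exponential Time Hypothesis. If $k$ may grow with $n$, the 0-1 problems have a black-box FPTAS exactly when $k=\Omega(n)$.

## 1 Introduction

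The FPTAS for Knapsack [10] has been generalized in many directions, and it is natural to ask which property of the capacity constraint makes it work. Woeginger [18] gave an answer in terms of dynamic programs. Malmström [14] gave one in the framework of metafinite model theory [7]. His class Max Φ consists of problems that maximize a linear functional under a constraint $G(f)\le B$, where $G$ is strictly increasing and *h-monotone*:

$$G(f)\le G(g)\ \Longrightarrow\ G(f+h)\le G(g+h). \tag{1}$$

His main theorem states that every problem in Max Φ has an FPTAS.

Condition (1) concerns multisets $f$ and $g$ of every size. How much of it is needed? We define Max Φ$_k$ by demanding (1) only when $f$ and $g$ have at most $k$ elements each. This gives a chain

$$\text{Max }\Phi_1\supseteq\text{Max }\Phi_2\supseteq\dots\supseteq\text{Max }\Phi .$$

A similar chain is known in threshold logic, where the $k$-monotonic functions lead from regular Boolean functions towards threshold functions [15].

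The first level is close to known work. Alemán Espinosa, Ibrahimpur and Swamy [1] give a polynomial-time approximation scheme (PTAS) for Knapsack with a monotone symmetric function of the item sizes as its constraint. They guess how many items to take from each profit class, as in Chekuri and Khanna [3], and take the smallest ones. This needs only comparisons of single items, so we claim no novelty for the mere existence of a PTAS. On the negative side, two linear constraints exclude a running time $C(\varepsilon)n^{O(1)}$ unless FPT = W[1] [13], and a linear constraint together with a matroid oracle excludes an FPTAS [4]. We know of no earlier bounds that depend on the size of the bundles in (1).

Put
$$\lambda_1(\varepsilon)=1/\varepsilon,\qquad \lambda_k(\varepsilon)=\frac{\varepsilon^{-1/k}}{\log(1/\varepsilon)}\quad(k\ge2).$$
We prove the following in Sections 3 and 4.

**Theorem.** *Fix $k\ge1$. Every 0-1 problem in Max Φ$_k$ can be $\varepsilon$-approximated in $C(\varepsilon)\,n^{O(\varepsilon^{-1/k})}$ steps, where $n$ is the number of items. For all small $\varepsilon$, an exponent $\Omega(\lambda_k(\varepsilon))$ is necessary. This holds unconditionally for randomized black-box algorithms. Under the Exponential Time Hypothesis it holds for all deterministic algorithms for one explicit 0-1 problem in Max Φ$_k$.*

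So every increase of $k$ improves the power of $1/\varepsilon$ in the exponent, but no fixed $k$ makes the exponent independent of $\varepsilon$. For $k\ge2$ we do not close the logarithmic gap. If items have multiplicities written in binary, then Max Φ$_k$ even contains a problem with no PTAS, unless P = NP.

Section 5 locates the point at which the FPTAS returns.

**Theorem.** *The 0-1 instances with $n$ items that satisfy (1) for bundles of size at most $k(n)$ have a black-box FPTAS if and only if $k(n)=\Omega(n)$.*

The power $1/k$ has an additive origin. Among more than about $\varepsilon^{-1/k}$ items of comparable profit, two $k$-element bundles have nearly the same profit, and the heavier one can be traded for the lighter one. This bounds the VC-dimension of the solutions that have to be examined. Conversely, sets with distinct $k$-fold sums [2] admit no such trades and leave room to hide an arbitrary predicate in $G$.

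## 2 Preliminaries

### 2.1 Optimization on arithmetical structures

An *arithmetical structure* $\mathfrak D$ consists of a finite set $A$, the natural numbers with polynomial-time operations, and finitely many weight functions from tuples over $A$ to $\mathbb N$. A *numerical invariant* assigns numbers to such structures in an isomorphism-invariant way. We usually suppress the argument $\mathfrak D$.

The elements of $A$ are *items*, and a function $f:A\to\mathbb N$ is a multiset of size $|f|=\sum_a f(a)$. Sets are identified with their characteristic functions, and $\chi_a$ stands for $\{a\}$. Functions on items are extended additively to multisets. Logarithms are binary.

**Definition 1** ([14]). A problem is in Max Φ if
$$\mathrm{opt}(\mathfrak D)=\max_f\{\,p(f): G(f)\le B\ \wedge\ (\mathfrak D,f)\models\forall x\,\varphi(x,f(x))\,\},$$
where the profit $p$ is a linear functional, $G$ and $B$ are numerical invariants, $B$ does not depend on $f$, the formula $\varphi(x,y)$ is closed downwards in $y$, and all of these can be evaluated in polynomial time. Moreover, $G$ satisfies

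(i) $G(f)<G(g)$ whenever $f\le g$ pointwise and $f\ne g$;

(ii) implication (1) for all $f,g,h$.

Solutions of higher arity are covered by replacing $A$ with a power of $A$. We assume that $f=0$ is feasible.

The formula says that $f(a)\le s(a)$ for a *supply* $s(a)$. If it imposes no bound we may take $s(a)=B$, by (i). We write $n=\sum_a s(a)$. In a *0-1 problem* all supplies are 1, so $n=|A|$.

### 2.2 Approximation

A feasible $f$ is an *$\varepsilon$-approximation* if $p(f)\ge(1-\varepsilon)\,\mathrm{opt}$. A *black-box algorithm* receives $A,p,s,B$ and may evaluate $G$ at any $f\in\mathbb N^A$. If it is randomized, it must succeed with probability at least $1/2$. A *step* is an evaluation of $G$ or a computation that is polynomial in the input length.

The Exponential Time Hypothesis (ETH) [11] says that for some $\delta>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

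### 2.3 Three known results

A set $D$ is *shattered* by a family of sets if every subset of $D$ is the trace $X\cap D$ of a member $X$. The *VC-dimension* of the family is the largest size of a shattered set.

**Fact 2** (Haussler [9]). *If $X$ is a random member, with any distribution, of a family of VC-dimension at most $d$ on a finite set $E$, then*
$$\sum_{e\in E}\mathbf E\,\mathrm{Var}\bigl(X(e)\mid X\cap(E\setminus\{e\})\bigr)\le d .$$

**Fact 3** (Steinitz lemma [8]). *A finite sequence of vectors in $\mathbb R^m$ with maximum norm at most 1 and sum 0 can be reordered so that all partial sums have maximum norm at most $m$.*

**Fact 4** (good codes, e.g. [17]). *There are an integer $\kappa$ and polynomial-time algorithms that, for every $\nu$, encode each $\sigma\in\{0,1\}^\nu$ as a binary word of length $\kappa\nu$ with at least $\nu$ ones, and recover $\sigma$ after any $2\nu$ or fewer errors.*

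This form of Fact 4 follows from any efficiently encodable and decodable asymptotically good code by repeating bits and padding.

## 3 The class Max Φ$_k$

**Definition 5.** $G$ is *$h_k$-monotone* if it satisfies (i), and satisfies (1) for all $h$ and all $f,g$ with $|f|,|g|\le k$. The class Max Φ$_k$ is obtained from Definition 1 by requiring only that $G$ be $h_k$-monotone.

**Example 6.** Let $w_1,\dots,w_r$ be positive linear functionals that all order the multisets of size at most $k$ in the same way. Then $G=\max_i w_i$ is $h_k$-monotone. It describes a knapsack that must hold in any number of scenarios, provided the scenarios agree on small bundles.

In this section and the next, $k$ is fixed and implied constants depend only on $k$.

**Theorem 7.** *A deterministic black-box algorithm $\varepsilon$-approximates every instance with an $h_k$-monotone constraint and total supply $n$ in $C(\varepsilon)\,n^{O(\varepsilon^{-1/k})}$ steps, for a computable function $C$.*

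Treating copies as separate items preserves $h_k$-monotonicity, so we assume that all supplies are 1. Write
$$f\trianglelefteq g\quad\text{if}\quad G(f+h)\le G(g+h)\ \text{ for all } h .$$
This relation is reflexive and transitive, and two of its inequalities may be added. It holds if $f\le g$ pointwise. It also holds if $|f|,|g|\le k$ and $G(f)\le G(g)$. If $X,Y$ are sets, $X$ is feasible and $Y\trianglelefteq X$, then $Y$ is feasible.

We order the items by $G(\chi_a)$, breaking ties arbitrarily, and call earlier items *lighter*.

The proof has three parts. We first construct short lists of solutions for an abstract order in which exchanges cannot cycle. We then transfer these lists to $G$, for items whose profits lie within a factor of two. Finally we combine the profit ranges.

### 3.1 Stable sets

Let $E$ be a finite set with labels $\ell:E\to\{0,\dots,Q-1\}$. For each $j\le k$, let $\prec$ linearly order the $j$-element subsets of $E$. An *exchange* for $X\subseteq E$ is a pair $U\subseteq E\setminus X$, $V\subseteq X$ with
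$$1\le|U|=|V|\le k,\qquad \ell(U)=\ell(V),\qquad U\prec V .$$
We call $X$ *stable* if it has no exchange. If $X$ is stable in $E$, then $X\cap E'$ is stable in every $E'\subseteq E$. Put $\Delta=k(kQ)^{1/k}$.

**Lemma 8.**
1. *The stable sets have VC-dimension at most $\Delta$.*
2. *At most $e^{2\Delta}(4k)^t$ stable sets have size $t$, whatever the size of $E$.*

*Proof.* (1) If $|D|>\Delta$, then $\binom{|D|}k\ge(|D|/k)^k>kQ$. So two different $k$-subsets of $D$ have the same label sum. Removing their common part leaves disjoint sets $U\prec V$ of equal size and label sum. No stable set has trace $V$ on $D$.

(2) We reveal a stable set element by element, in the spirit of [12]. Let $F(t)$ be the largest number of stable $t$-sets in a ground set $E'\subseteq E$. Thus $F(0)=1$. Let $X$ be stable in $E'$ with $|X|=t\ge1$. Put $j=\min(k,t)$, and let $V$ be a $j$-subset of $X$.

Start with $Z=\emptyset$, and repeat the following until $V\subseteq Z$. Let $T$ be the $\prec$-least subset of $E'\setminus Z$ with the same size and label sum as $V\setminus Z$. Then $T$ meets $X$, since otherwise $(T,V\setminus Z)$ would be an exchange. Add an element of $T\cap X$ to $Z$. Record its position in $T$, and whether it belongs to $V$.

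Suppose this takes $i$ rounds, so that $j\le i\le t$. The number $\ell(V)$ and the record determine every $T$ in turn, and hence determine $V$ and $Z$. There are at most $kQ\cdot k^i\binom ij\le kQ(2k)^i$ possibilities for these data. The remainder $X\setminus Z$ is stable in $E'\setminus Z$. Counting pairs $(X,V)$ gives
$$\binom tj F(t)\le kQ\sum_{i=j}^t(2k)^iF(t-i).$$
For $\tilde F(t)=F(t)/(4k)^t$ it follows that
$$\tilde F(t)\le \frac{kQ}{\binom tj}\ \max_{t'\le t-j}\tilde F(t').$$

Hence $\tilde F(t)\le kQ$ for $t<k$. For $t\ge k$ the factor in front is at most $(\Delta/t)^k$. Iterating produces numbers $t_1<\dots<t_I$, where $I\ge0$ and $t_r\ge rk$, such that
$$\tilde F(t)\le kQ\prod_{r=1}^I\Bigl(\frac{\Delta}{t_r}\Bigr)^k\le kQ\Bigl(\frac{(\Delta/k)^I}{I!}\Bigr)^k\le kQ\,e^{\Delta}.$$
Finally, $kQ=(\Delta/k)^k\le e^\Delta$. □

For $z\subseteq E$, call $X$ *$z$-stable* if it has no exchange with $U\cup V\subseteq z$ and none with $U\cup V\subseteq E\setminus z$. Equivalently, $X\setminus z$ is stable in $E\setminus z$, and $z\setminus X$ is stable in $z$ for the reversed order. Lemma 8 therefore has two consequences.

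(a) The $z$-stable sets have VC-dimension at most $2\Delta$.

(b) For every $S\subseteq E$, the $z$-stable sets $X$ with $|(X\triangle z)\cap S|\le t$ have at most $2^{O(t+\Delta)}$ traces on $S$.

The *distance* of two sets is the size of their symmetric difference. The next proof is Haussler's sampling argument, used as in the shallow packing lemma [5, 16].

**Lemma 9.** *Let $r>0$, and let $\mathcal P$ be a family of $z$-stable sets within distance $r$ of $z$, with pairwise distances greater than $r/2$. Then $|\mathcal P|\le2^{O(\Delta)}$.*

*Proof.* Put $d=2\Delta$. If $r\le16d$, apply (b) with $S=E$. Otherwise, let $S$ contain each element independently with probability $\pi=16d/r$. Choose $X\in\mathcal P$ uniformly and independently of $S$. Then choose $X'$ uniformly among the members of $\mathcal P$ with the same trace on $S$ as $X$.

Let $v_e=\mathbf E\,\mathrm{Var}\bigl(X(e)\mid S,\ X\cap(S\setminus\{e\})\bigr)$. The conditional variance here does not depend on whether $e\in S$. Applying Fact 2 to the traces on $S$ and averaging over $S$ thus gives $\pi\sum_ev_e\le d$. Further conditioning cannot increase an expected variance, so
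$$\mathbf E|X\triangle X'|=2\sum_e\mathbf E\,\mathrm{Var}\bigl(X(e)\mid S,\ X\cap S\bigr)\le 2d/\pi=r/8 .$$
Hence $X\ne X'$ with probability at most $1/4$. By Markov's inequality, $|(X\triangle z)\cap S|>64d$ also has probability at most $1/4$. So with probability at least $1/2$, both $X=X'$ and $|(X\triangle z)\cap S|\le64d$.

For fixed $S$ and any one trace that occurs, the probability that $X=X'$ and $X$ has this trace is exactly $1/|\mathcal P|$. By (b), we obtain $1/2\le2^{O(d)}/|\mathcal P|$. □

We now apply Lemma 9 at decreasing radii. Smaller radii tolerate coarser labels, so the costs form a geometric series.

**Proposition 10.** *Let $\preceq$ be a translation-invariant partial order on $\mathbb Z^E$ in which $0\preceq\chi_e$ for all $e$ and any two sets of size at most $k$ are comparable. Let $p:E\to[1,2)$, let $K>0$, and let $N\ge2$ be a power of two. There is a family $\mathcal L$ of $2^{O(N^{1/k})}$ subsets of $E$ such that for every $X\subseteq E$ with $|X|\le K$, some $Y\in\mathcal L$ satisfies*
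$$Y\preceq X\quad\text{and}\quad p(Y)\ge p(X)-8K/N .$$

*Proof.* Put $I=\log N$, $r_i=2^{-i}K$ and $Q_i=\lceil2^{-i/2}N\rceil$. We construct families $\mathcal Z_0,\dots,\mathcal Z_I$ such that every $X$ with $|X|\le K$ has a set $X_i\preceq X$ within distance $r_i$ of a member of $\mathcal Z_i$, with
$$p(X_i)\ge p(X)-\sum_{j<i}r_j/Q_j .$$
Start with $\mathcal Z_0=\{\emptyset\}$ and $X_0=X$.

In round $i$ use the labels $\ell(e)=\lfloor Q_i(p(e)-1)\rfloor$. For each $z\in\mathcal Z_i$, choose a maximal family $\mathcal P$ as in Lemma 9 with $r=r_i$. Let $\mathcal Z_{i+1}$ be the union of these families.

Suppose $X_i$ is within distance $r_i$ of $z\in\mathcal Z_i$. As long as there is an exchange $(U,V)$ inside $z$ or inside $E\setminus z$, replace $V$ by $U$. Every replacement strictly decreases the set in the order $\preceq$, so we end with a $z$-stable set $X_{i+1}\preceq X_i$.

The size, the label sum and the distance from $z$ have not changed. Thus $|X_i\setminus X_{i+1}|\le r_i$, and the profit has dropped by at most $r_i/Q_i$. By maximality of $\mathcal P$, the set $X_{i+1}$ is within distance $r_{i+1}$ of a member of $\mathcal Z_{i+1}$. This completes the construction. It gives
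$$\log|\mathcal Z_I|=O\Bigl(\sum_{i<I}Q_i^{1/k}\Bigr)=O(N^{1/k}),\qquad\sum_{i<I}r_i/Q_i\le4K/N .$$

Let $r=r_I=K/N$. The order $\preceq$ is linear on single elements. Form $\mathcal L$ by deleting from each $z\in\mathcal Z_I$ its $\min(\lfloor r\rfloor,|z|)$ largest elements.

Suppose $X_I$ is within distance $r$ of $z$, and let $Y\in\mathcal L$ come from $z$. Put $D=z\setminus X_I$, and let $D'$ consist of the $|D|$ largest elements of $z$. Then $D\preceq D'$, so
$$Y\preceq z-D'\preceq z-D\preceq X_I .$$
Also $p(Y)\ge p(z)-2r\ge p(X_I)-4r$. □

### 3.2 Items of comparable profit

Implication (1) is not assumed to be reversible. A strict inequality may become a tie when items are added, and so a sequence of seemingly improving exchanges may cycle. We remove the cycles at the price of a bounded reserve of items.

Let $E$ be a set of $m$ items. Let $\Gamma\subseteq\mathbb Z^E$ be the additive monoid generated by all vectors $V-U$, where $U,V\subseteq E$ have size at most $k$ and $G(U)\le G(V)$. Define $f\preceq g$ to mean that

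- $g-f\in\Gamma$, and
- if also $f-g\in\Gamma$, then $f$ is lexicographically at most $g$.

**Lemma 11.** *The relation $\preceq$ satisfies the hypotheses of Proposition 10. Put $R=(m+2)\sum_{e\in E}\chi_e$. If $X,Y\subseteq E$ and $Y\preceq X$, then $bY+R\trianglelefteq bX+R$ for every $b\in\mathbb N$. The restriction of $\preceq$ to subsets of $E$ is computable in a number of steps depending only on $m$.*

*Proof.* Translation invariance, reflexivity and antisymmetry are immediate. So are $0\preceq\chi_e$ and the comparability of small sets. For transitivity, let $0\preceq x$ and $0\preceq y$. Then $x+y\in\Gamma$. If also $-x-y\in\Gamma$, then $-x,-y\in\Gamma$. In that case $x$ and $y$ are lexicographically nonnegative, and so is $x+y$.

If $X-Y\in\Gamma$, write $Y-X=\sum_i(U_i-V_i)$, where $|U_i|,|V_i|\le k$ and $G(U_i)\le G(V_i)$. Apply Fact 3 to these summands together with $X-Y$, and then delete $X-Y$ from the sequence. All partial sums of the remaining sequence have norm at most $m+1$. Hence
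$$f_i=X+R+\sum_{j\le i}(U_j-V_j)$$
is at least 1 in every coordinate of $E$. So $h=f_i-V_{i+1}$ is nonnegative, and
$$f_{i+1}=h+U_{i+1}\trianglelefteq h+V_{i+1}=f_i .$$
This proves $Y+R\trianglelefteq X+R$. Applying it $b$ times, with the same $R$, gives the assertion.

The bound on the partial sums also shows that $X-Y\in\Gamma$ can be decided by a search in $\{-m-1,\dots,m+1\}^E$. □

The next lemma obtains the reserve from linear grouping [6].

**Lemma 12.** *Let $N\ge2$ be a power of two and $K\ge 8N^8$ an integer. Let $A'$ be a set of items with profits in $[P,2P)$. In a number of steps depending only on $N$, one can compute a list of $2^{O(N^{1/k})}$ subsets of $A'$ such that for every $X\subseteq A'$ with $|X|\le K$, some listed $Y$ satisfies*
$$Y\trianglelefteq X\quad\text{and}\quad p(Y)\ge p(X)-15KP/N .$$

*Proof.* Scale so that $P=1$. Let $\tilde p$ be $p$ rounded down to multiples of $1/N$. This divides $A'$ into $N$ classes.

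Put $b=\lfloor K/N^2\rfloor$. In each class take the $K$ lightest items, or all items if there are fewer. Cut them, in order, into blocks of $b$ items, and drop an incomplete last block. Represent each block by its heaviest item. The set $E_0$ of representatives has size at most $NK/b\le2N^3$. For $y\subseteq E_0$, let $[y]$ be the union of the corresponding blocks. Then $[y]\trianglelefteq by$ and $p([y])\ge b\,\tilde p(y)$.

For each $e\in E_0$, let $E$ be the set of representatives lighter than $e$. Take a smallest family $\mathcal L_e$ satisfying Proposition 10 for $E$, the order of Lemma 11, the profits $\tilde p$ and the size bound $K/b$. Exhaustive search finds it. Our list consists of $\emptyset$ and all $[y]$ with $y\in\mathcal L_e$ for some $e$. It has the required size.

Now let $X$ be given. If $X$ contains $u$ items of a class, put into $x$ the representatives of the first $\max(\lfloor u/b\rfloor-1,0)$ blocks of that class. The $u$ lightest items of the class include one more complete block whenever $u\ge b$, and every item in a block is heavier than the preceding representative. Therefore $bx\trianglelefteq X$ and $|x|\le K/b$. Fewer than $2b$ items are lost in each class, so
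$$b\,\tilde p(x)\ge p(X)-K/N-4bN\ge p(X)-5K/N .$$

If $x=\emptyset$, take $Y=\emptyset$. Otherwise let $e$ be the heaviest element of $x$, and put $x'=x\setminus\{e\}$. Choose $y\in\mathcal L_e$ with $y\preceq x'$ and $\tilde p(y)\ge\tilde p(x')-8K/(bN)$.

The reserve $R$ of Lemma 11 has at most $2N^3(2N^3+2)\le b$ elements, all lighter than $e$. Hence $R\trianglelefteq b\chi_e$, and
$$[y]\trianglelefteq by+R\trianglelefteq bx'+R\trianglelefteq bx\trianglelefteq X .$$
Finally, $p([y])\ge b\,\tilde p(x)-2b-8K/N\ge p(X)-15K/N$. □

### 3.3 The approximation scheme

Delete the items that have profit zero or are infeasible on their own, and assume that some item remains. The largest profit $p_{\max}$ then satisfies $p_{\max}\le\mathrm{opt}\le np_{\max}$. Let $N$ be the least power of two with $N\ge94/\varepsilon$. Put $K_0=8N^8$, $i_0=\log K_0$ and $J=\lceil\log(nN)\rceil$.

Algorithm `Combine`. For each $W=2^jp_{\max}$ with $1\le j\le\lceil\log n\rceil+1$, do the following.

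1. Call an item *large* if its profit is at least $W/K_0$. Round large profits down to multiples of $W/(K_0N)$, obtaining at most $K_0N$ classes. List all sets of fewer than $K_0$ large items that consist of some number of lightest items from each class.
2. For $i_0<i\le J$, let $A_i$ be the set of items with profits in $[P_i,2P_i)$, where $P_i=2^{-i}W$.
3. For each vector $(u_i)_{i_0<i\le J}$ of natural numbers with sum at most $2J$, apply Lemma 12 to every $A_i$ with $K_i=K_0+\lfloor2^iu_i/J\rfloor$. Form all unions of one set from each of these lists and one set from step 1.

Output the most profitable feasible union.

*Proof (of Theorem 7).* Let $X$ be optimal, and consider the $W$ with $\mathrm{opt}<W\le2\,\mathrm{opt}$. The set $X$ has fewer than $K_0$ large items. Replacing them by the lightest items of their classes gives a set listed in step 1. This set is $\trianglelefteq$ the large part of $X$ and loses at most $W/N$. The items that are neither large nor in any $A_i$ have total profit at most $nP_J\le W/N$.

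Take $u_i=\lceil J\,p(X\cap A_i)/W\rceil$. Then $\sum u_i\le2J$ and $|X\cap A_i|\le K_i$. Moreover,
$$\sum_iK_iP_i\le K_0\sum_{i>i_0}2^{-i}W+2W\le3W .$$
By Lemma 12, some union $Y$ satisfies $Y\trianglelefteq X$ and
$$p(Y)\ge p(X)-47W/N\ge(1-\varepsilon)\,\mathrm{opt}.$$
This $Y$ is feasible.

Step 1 lists at most $K_0^{K_0N}$ sets. There are at most $2^{3J}$ vectors $(u_i)$, and each gives $2^{O(JN^{1/k})}$ choices from the other lists. Since $2^J\le2nN$, the total number of steps is $C(\varepsilon)\,n^{O(\varepsilon^{-1/k})}$. □

## 4 Lower bounds for Max Φ$_k$

**Theorem 13.** *Fix $k\ge1$.*

1. *There is $c>0$ such that, for every sufficiently small $\varepsilon$, no randomized black-box algorithm $\varepsilon$-approximates all 0-1 instances with an $h_k$-monotone constraint using $O(n^{c\lambda_k(\varepsilon)})$ evaluations.*
2. *Max Φ$_k$ contains a 0-1 problem with the following property. Under ETH there is $c>0$ such that, for every sufficiently small $\varepsilon$, no deterministic algorithm $\varepsilon$-approximates it in time $O(\|\mathfrak D\|^{c\lambda_k(\varepsilon)})$. Here $\|\mathfrak D\|$ is the input length.*
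3. *Max Φ$_k$ contains a problem, with supplies written in binary, that has no PTAS unless P = NP.*

The constants hidden in the two $O$-terms may depend on $\varepsilon$ arbitrarily.

### 4.1 Hiding a predicate

Let $q,J,\Lambda,\alpha$ be positive integers, and let $a_0,\dots,a_{q-1}\in\{1,\dots,\alpha\}$. We call these data a *design*. A *type* is a pair $(j,i)$ with $0\le j<J$ and $0\le i<q$, and $j$ is its *level*. For a vector $u$ indexed by the types, put
$$w(u)=4k\sum_{j,i}\Lambda^ja_i\,u(j,i),\qquad\|u\|=\sum_{j,i}\Lambda^j|u(j,i)| .$$
The design is *separated* if $|w(u)-w(v)|>\|u-v\|$ for all distinct multisets $u,v$ of types with $|u|,|v|\le k$.

**Lemma 14.** *Suppose the design is separated. Let $\phi$ be any $\mathbb N$-valued function on multisets of types with $|\phi(u)-\phi(v)|\le\|u-v\|$ for all $u,v$. Then $G=w+\phi$ is $h_k$-monotone. It remains so if each type is split into several items and $G$ is applied to the vector of type counts.*

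*Proof.* Let $u\ne v$ have size at most $k$. For every $h$, the number $G(u+h)-G(v+h)$ differs from $w(u)-w(v)$ by at most $\|u-v\|$. It therefore has the same nonzero sign for all $h$, including $h=0$. This gives (1). Taking $v=0$ and $|u|=1$ gives (i). After splitting, two multisets with equal type counts remain tied when any $h$ is added. □

Take a separated design and an integer $\nu$ with $\kappa\nu\le qJ\le2\kappa\nu$. Give type $(j,i)$ the supply $\Lambda^{J-1-j}$, and put
$$M=\Lambda^{J-1},\qquad\rho=\nu M,\qquad\varepsilon_0=\frac1{16\kappa k\alpha}.$$
The full supply of any one type has norm $M$.

For $\sigma\in\{0,1\}^\nu$, pad its codeword from Fact 4 with zeros and index the positions by the types. Let $z_\sigma$ contain the full supply of each type whose bit is 1, and nothing else. The *ball of $\sigma$* is the set of all $u$ with $\|u-z_\sigma\|<\rho$.

Given $u$ in this ball, read a 1 at each type of which $u$ contains at least half the supply. Every wrong bit contributes at least $M/2$ to $\|u-z_\sigma\|$, so there are fewer than $2\nu$ errors. Thus *the balls are disjoint, and $\sigma$ can be recovered in polynomial time from any point of its ball*.

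Let $\mathcal B$ be the set of multiples of $4kM$ in $[\rho,\,8\kappa k\alpha\rho]$. Every $w(z_\sigma)$ belongs to $\mathcal B$, and $|\mathcal B|\le2\kappa\alpha\nu$. For $B\in\mathcal B$ and a set $Z$ of strings $\sigma$ with $w(z_\sigma)=B$, define
$$G_Z(u)=w(u)+\min\bigl(\{\rho\}\cup\{\|u-z_\sigma\|:\sigma\in Z\}\bigr).$$
By Lemma 14, $G_Z$ is $h_k$-monotone. The instance $\mathcal I(B,Z)$ asks to maximize $w(u)$ subject to $G_Z(u)\le B$ and the supplies. The solution 0 is feasible because $B\ge\rho$. Splitting the types into single items turns $\mathcal I(B,Z)$ into a 0-1 instance.

**Lemma 15.**
1. *If $Z\neq\emptyset$, every $\varepsilon_0$-approximation for $\mathcal I(B,Z)$ lies in the ball of some $\sigma\in Z$.*
2. *If a randomized black-box algorithm $\varepsilon_0$-approximates all the 0-1 instances $\mathcal I(B,Z)$ with at most $\tau$ evaluations, then $\tau+1\ge2^\nu/(4\kappa\alpha\nu)$.*

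*Proof.* (1) We have $w\le G_Z$, and $G_Z(z_\sigma)=w(z_\sigma)=B$ for $\sigma\in Z$. So the optimum is $B$. An $\varepsilon_0$-approximation $u$ has $w(u)\ge B-\rho/2$. As $u$ is feasible, the minimum in the definition of $G_Z(u)$ is at most $\rho/2$.

(2) Choose $B$ such that at least $2^\nu/(2\kappa\alpha\nu)$ strings have $w(z_\sigma)=B$. Let $\sigma$ be uniform among them, and put $Z=\{\sigma\}$. The explicit input does not depend on $\sigma$, and $G_Z=G_\emptyset$ outside the ball of $\sigma$.

Fix the random bits and run the algorithm with $G_\emptyset$, allowing at most $\tau$ evaluations. The evaluated points and the output meet at most $\tau+1$ balls. For every other $\sigma$, the run with $G_{\{\sigma\}}$ is the same, and it fails by (1). The success probability is therefore at most $(\tau+1)\,2\kappa\alpha\nu/2^\nu$. It must be at least $1/2$. □

### 4.2 Choosing the design

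We use the power-sum construction of sets with distinct sums; compare [2].

**Lemma 16.** *Let $q>k$ be prime and $\alpha=(k+1)(kq)^k$. Put $\Lambda=4$ if $k=1$, and $\Lambda=4k\alpha$ otherwise. In time polynomial in $q$, one can compute $a_0,\dots,a_{q-1}$ that give a separated design for every $J$.*

*Proof.* Put $H=(kq)^k$ and
$$a_i=kH+\beta_i,\qquad\beta_i=\sum_{r=1}^k(i^r\bmod q)\,(kq)^{r-1}<H .$$
Consider a sum of $t\le k$ of the $a_i$, with repetitions allowed. Division by $kH$ gives $t$ and the sum of the corresponding $\beta_i$. That sum involves no carries in base $kq$, so it gives the first $k$ power sums of the indices modulo $q$. Since $q>k$, Newton's identities determine the multiset of indices. Thus different multisets of size at most $k$ have different sums.

Let $u\ne v$ be multisets of types of size at most $k$, and let $j$ be the highest level on which they differ. Then $\|u-v\|\le2k\Lambda^j$. Level $j$ contributes at least $4k\Lambda^j$ in absolute value to $w(u)-w(v)$.

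If $k\ge2$, the lower levels contribute at most $k\cdot4k\alpha\Lambda^{j-1}=k\Lambda^j$ in absolute value. Hence $|w(u)-w(v)|\ge3k\Lambda^j$.

If $k=1$, then $a_i=q+i$. Either $u$ and $v$ are both single types on level $j$, and their weights differ by at least $4\Lambda^j$. Or one has weight at least $4q\Lambda^j$ and the other has weight less than $8q\Lambda^{j-1}=2q\Lambda^j$. In both cases the difference exceeds $2\Lambda^j$. □

*Proof (of Theorem 13).* Given a small $\varepsilon$, choose the largest prime $q$ for which the design of Lemma 16 has $\varepsilon_0\ge\varepsilon$. By Bertrand's postulate $q=\Theta(\varepsilon^{-1/k})$, and so
$$q/\log\Lambda=\Theta(\lambda_k(\varepsilon)).$$
Keep $q$ fixed, let $\nu\ge q$ grow, and put $J=\lceil\kappa\nu/q\rceil$. Then $\kappa\nu\le qJ\le2\kappa\nu$, and the number of items is
$$n=q\sum_{j<J}\Lambda^j\le2q\cdot2^{\nu\kappa(\log\Lambda)/q}. \tag{2}$$

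*Part 1.* By (2) and Lemma 15, $O(n^\gamma)$ evaluations do not suffice for any $\gamma<q/(\kappa\log\Lambda)$.

*Part 2.* An input of our problem is specified by a prime $q>k$, a 3-CNF formula on $\nu\ge q$ variables, and some $B\in\mathcal B$. The primary part of the structure is the set of $n$ items. Weight functions give the type and profit of each item, and a constant weight function encodes $q$, $B$ and the formula. Such structures can be recognized in polynomial time. The instance is $\mathcal I(B,Z)$, where $Z$ is the set of satisfying assignments $\sigma$ with $w(z_\sigma)=B$.

To evaluate $G_Z(u)$, decode $u$ to obtain the only $\sigma$ whose ball can contain $u$. Then check its distance, its weight and the formula. This takes polynomial time, uniformly in $q$. Since $G_Z$ depends only on type counts, it is a numerical invariant. So the problem belongs to Max Φ$_k$.

To decide satisfiability, $\varepsilon$-approximate the instance for every $B\in\mathcal B$, decode each answer, and test the resulting assignments. By Lemma 15, one of them satisfies the formula whenever it is satisfiable.

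For fixed $q$, each input has length $n\cdot\nu^{O(1)}$. If the approximation takes time $O(\|\mathfrak D\|^\gamma)$ with $\gamma\ge1$, then by (2) we solve 3-SAT in time $2^{\gamma\nu\kappa(\log\Lambda)/q}\,\nu^{O(1)}$. For small $\varepsilon$, the value $\gamma=\delta q/(2\kappa\log\Lambda)$ is at least 1, and it contradicts ETH.

*Part 3.* Fix any prime $q>k$ and use the same instances without splitting. The primary part is now the set of $qJ$ types, the supplies form a weight function $s$, and $\varphi(x,y)$ is $y\le s(x)$. These inputs have length polynomial in $\nu$, and $\varepsilon_0$ is a constant. A polynomial-time $\varepsilon_0$-approximation would therefore decide 3-SAT in polynomial time. □

## 5 Bundles of growing size

We finally allow $k$ to depend on the number of items.

**Theorem 17.** *Let $k(n)$ be a positive integer for every $n$. Consider the 0-1 instances with $n$ items and an $h_{k(n)}$-monotone constraint.*

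1. *If $k(n)=\Omega(n)$, they have a deterministic black-box FPTAS.*
2. *Otherwise, no randomized black-box algorithm $\varepsilon$-approximates them with a number of evaluations polynomial in the input length and $1/\varepsilon$.*

*Proof.* (1) Choose a rational $\gamma>0$ with $k(n)\ge\gamma n$ for all $n$. Split the items into at most $\lceil1/\gamma\rceil$ groups of size at most $\lceil\gamma n\rceil\le k(n)$. Delete items that have profit zero or are infeasible on their own, and round the profits down to multiples of $\varepsilon p_{\max}/n$. The rounding loses at most $\varepsilon\,\mathrm{opt}$.

In each group run the dynamic program of [14]. Add the items one at a time, and for each rounded profit keep one subset with the least value of $G$. All compared sets have size at most $k(n)$. By induction, every subset $X$ of the group therefore has a retained subset $Y\trianglelefteq X$ with the same rounded profit.

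At most $n^2/\varepsilon+1$ sets are retained in each group. Trying all unions of one set per group finds an $\varepsilon$-approximation in $(n/\varepsilon)^{O(1/\gamma)}$ steps.

(2) There is an infinite sequence of values of $n$ along which $k=k(n)=o(n)$. There are $\binom{n+k}k$ multisets of at most $k$ elements from $n$ elements. Put $\alpha=\binom{n+k}k^2$, so that $\alpha=2^{o(n)}$ along this sequence.

Choose $a_0,\dots,a_{n-1}$ independently and uniformly in $\{1,\dots,\alpha\}$. Two given distinct multisets have the same sum with probability at most $1/\alpha$, and there are fewer than $\alpha/2$ pairs. So for some choice all these sums are distinct.

With $q=n$ and $J=\Lambda=1$, this is a separated design, because $|w(u)-w(v)|\ge4k>\|u-v\|$. Take $\nu=\lfloor n/\kappa\rfloor$. The instances of Section 4.1 then have $n$ items and input length polynomial in $n$, and
$$1/\varepsilon_0=16\kappa k\alpha=2^{o(n)} .$$
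By Lemma 15, an $\varepsilon_0$-approximation requires $2^{n/\kappa-o(n)}$ evaluations. This exceeds every polynomial in $n$ and $1/\varepsilon_0$. □
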